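\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\eps{\varepsilon}
\def\indc#1{\mathbf{1}\{#1\}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\regret}{\textnormal{Regret}}
\newcommand{\done}{\hfill$\square$}

\title{Doubly-Adaptive Thompson Sampling\\ with Optimal Regret and Valid Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Armed Bandits (MAB), the same adaptively collected data must guide decisions and support inference on the arm means. The doubly-adaptive Thompson sampling (DATS) algorithm of Dimakopoulou, Ren and Zhou addresses this by replacing the sample average with an adaptively weighted doubly robust estimator. Its known regret bound with $K$ arms and $T$ rounds is $O(K^2\sqrt{T\log T})$, and the right dependence on $K$ was left open. We show that for DATS the answer is $K^{3/2}$. Its regret is $O(K^{3/2}\sqrt{T\log T})$, and for a fixed exploration rate no scaling of its variance improves on this by more than a factor $\log T$ once $T\ge K^3$. We then give a variant, DATS+, which keeps the estimator and has the minimax regret $O(\sqrt{KT})$ with no logarithmic factor. DATS+ also attains the exact instance-optimal constant in front of $\log T$ for bounded rewards, and its studentized estimate of every arm mean obeys a Berry--Esseen bound that is uniform over the gaps, ties included. To our knowledge, no earlier bandit algorithm has been shown to have these three properties together.
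\end{abstract}

\section{Introduction}

In a stochastic Multi-Armed Bandit (MAB), a decision maker chooses $T$ times among $K$ arms with unknown reward distributions and tries to lose little relative to the best arm. There are two standard benchmarks for this loss. In the worst case it is at least of order $\sqrt{KT}$~\citep{auer2002nonstochastic}. On a fixed instance it is at least an explicit constant times $\log T$~\citep{lai1985,burnetas1996}. Two families of algorithms have been refined until they meet both.

One family is built on upper confidence bounds (UCB)~\citep{auer2002finite}. Within it, MOSS~\citep{audibert2009} has regret $O(\sqrt{KT})$, and KL-UCB-switch~\citep{garivier2022} meets both benchmarks for arbitrary bounded rewards. The other family is Thompson sampling (TS)~\citep{thompson1933}. Gaussian TS loses a factor $\sqrt{\log K}$ in the worst case~\citep{agrawal2017}, but modified versions meet both benchmarks in parametric models~\citep{jin2021,jin2022,jin2023}, and a nonparametric version meets the second for bounded rewards~\citep{riou2020}.

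Inference from the resulting data is less well understood. Sample averages need not be asymptotically normal~\citep{zhang2020}. They are normal when the pull counts are \emph{stable}, as they are under classical UCB~\citep{khamaru2024}, under inflated or optimistic TS~\citep{halder2025,yan2026} and under the regularized algorithms of \citet{halder2026}. These algorithms give up some regret, however, and \citet{praharaj2025} proved that MOSS, KL-UCB-switch and several other minimax optimal algorithms are unstable.\footnote{For trade-offs between regret and the precision of estimates, see \citet{simchi2023} and the preprint \emph{Optimal Regret-Inference Tradeoffs in Bandits: A Geometric Characterization}, arXiv:2612.06557.}

A different route is to change the estimator. The adaptive doubly robust (ADR) estimator of \citet{luedtke2016} and \citet{hadad2021} is asymptotically normal without stability. \citet{dimakopoulou2021} placed it inside TS, called the result doubly-adaptive Thompson sampling (DATS), and bounded its regret by $O(K^2\sqrt{T\log T})$. Their simulations suggested growth like $\sqrt K$, and they left the dependence on $K$ open. We know of no later improvement. This paper determines that dependence and shows that TS driven by the ADR estimator can meet both regret benchmarks.

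\subsection{Our Contributions}

This paper makes three contributions. First, we find the exponent of $K$ for DATS itself (Theorem~\ref{thm:dats}). With a variance inflation of the same order as in the original proof, its regret is $O(K^{3/2}\sqrt{T\log T})$. With \emph{any} inflation and a fixed exploration rate, its worst-case regret is $\Omega(K^{3/2}\sqrt{T/\log T})$ for $T\ge K^3$. A $\sqrt K$ guarantee therefore requires a change to the algorithm.

Second, we make such a change. The new algorithm, DATS+, has regret $O(\sqrt{KT})$ (Theorem~\ref{thm:main}). This improves the bound of \citet{dimakopoulou2021} by a factor $K^{3/2}\sqrt{\log T}$ and is optimal up to a constant. DATS+ also attains the optimal constant in front of $\log T$ for bounded rewards (Theorem~\ref{thm:asymp}). The main difficulty is that the precision of the ADR estimator is not a function of the number of pulls, so the usual counting arguments for TS do not apply. Lemma~\ref{lem:ts} replaces them.

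Third, the estimator that drives DATS+ gives valid confidence intervals for every arm, with a finite-sample error bound that does not involve the gaps (Theorem~\ref{thm:clt}). Optimal arms get intervals of width $O(\sqrt{K/T})$ even when they are tied. Thus DATS+ matches the two regret guarantees of KL-UCB-switch and adds uniformly valid Gaussian inference. We do not claim that its pull counts are stable.

\section{Problem Formulation}

Let $\cA=\{1,\dots,K\}$ with $K\ge2$, and let the horizon satisfy $T\ge4K$. The successive rewards $X_{1,a},X_{2,a},\dots$ of arm $a$ are iid with law $\nu_a$ on $[-M,M]$, mean $\mu_a$ and variance $\sigma_a^2$. The decision maker knows $M$ and $T$. We label an optimal arm as arm $1$, and it need not be unique. Write $\Delta_a=\mu_1-\mu_a$, and let $\Delta$ be the smallest positive gap.

Each arm is pulled once before round $1$. In round $t$, arm $a_t$ is drawn with propensity scores $\pi_{t,a}=\bP(a_t=a\mid\cH_{t-1})$, where $\cH_{t-1}$ is the history, and its reward $r_t$ is observed. Let $n_{t,a}$ and $\bar r_{t,a}$ be the number and the average of the rewards seen from arm $a$ by the end of round $t$, including the initial one. The regret is $\regret(T,\pi)=\sum_{t=1}^T\Delta_{a_t}$; counting the initial pulls would add at most $2MK$. Throughout, $L=\log T$, $\Phi$ is the standard normal distribution function, and $C,c>0$ are absolute constants that may change from line to line.

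\subsection{Baseline Algorithm: DATS}\label{sec:baseline}

The ADR estimator of $\mu_a$ is
\begin{equation}\label{eq:adr}
\hat\mu_{t,a}=\frac{\sum_{s=1}^t\sqrt{\pi_{s,a}}\,\hat\Gamma_{s,a}}{W_{t,a}},\qquad
W_{t,a}=\sum_{s=1}^t\sqrt{\pi_{s,a}},\qquad
\hat\Gamma_{s,a}=\bar r_{s-1,a}+\indc{a_s=a}\frac{r_s-\bar r_{s-1,a}}{\pi_{s,a}}.
\end{equation}
DATS pairs it with the variance estimate
\[
\hat\sigma_{t,a}^2=W_{t,a}^{-2}\sum_{s=1}^t\pi_{s,a}\big[(\hat\Gamma_{s,a}-\hat\mu_{t,a})^2+1\big].
\]
It has an exploration rate $\gamma\in(0,1)$ and an inflation factor $\kappa>0$, and it starts from $\cA_1=\cA$ and $\pi_{1,a}=1/K$. After round $t$ it forms $\cA_{t+1}$ by removing every $a\in\cA_t$ for which some $b\in\cA_t$ satisfies
\begin{equation}\label{eq:datselim}
\hat\mu_{t,b}-\hat\mu_{t,a}>\theta\sqrt{\hat\sigma_{t,a}^2+\hat\sigma_{t,b}^2},\qquad\theta:=\kappa\,\Phi^{-1}(1-1/T).
\end{equation}
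The next arm is uniform on $\cA_{t+1}$ with probability $\gamma$. Otherwise it is the maximizer over $\cA_{t+1}$ of independent draws from $\cN(\hat\mu_{t,a},\kappa^2\hat\sigma_{t,a}^2)$. In the arXiv version of \citet{dimakopoulou2021}, the pseudocode has $\kappa=1$ and the regret proof takes $\kappa$ of order $MK/\gamma$. We allow every $\kappa$.

\section{Doubly-Adaptive Thompson Sampling with Damped Odds}

\subsection{Motivation}

The first obstacle to a $\sqrt K$ bound is the variance estimate. After one round of DATS, the pulled arm can have $\hat\mu_{1,a}$ of order $MK$, while every $\hat\sigma_{1,a}$ equals $1$. Unless $\theta$ is at least of order $MK$, the best arm is then removed at once with constant probability. A threshold that large delays all later eliminations. We therefore use the scale $M\sqrt t/W_{t,a}$, which bounds the order of the ADR error, and we use separate tests for elimination.

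The second obstacle is that each round adds $\sqrt{\pi_{t,a}}$ to $W_{t,a}$ but costs $\pi_{t,a}\Delta_a$ in regret, so bursts of exploration are wasteful. Our analysis bounds the probability of a mistake by the geometric mean of the propensity score and a tail odds. The regret then becomes an integral with respect to $W_{t,a}$. For this integral to have the right size, the odds of an upward perturbation should be of order $1/K$, and the square roots of both tails should be integrable. We use a perturbation $\xi$ with
\begin{equation}\label{eq:xi}
\bP(\xi>z)=\frac1{1+K\,h(z)^4},\qquad
h(z)=\begin{cases}1+z,&z\ge0,\\(1-z)^{-1},&z<0.\end{cases}
\end{equation}
Damping exploration by $1/K$ is an idea of \citet{jin2022,jin2023}. Perturbations with polynomial tails appear, for a different estimator, in \citet{honda2023}.

\subsection{Algorithm}

DATS+ is given in Algorithm~\ref{alg:plus}. Like DATS, it combines TS around the ADR estimates, uniform exploration of the active arms and elimination. The uniform exploration rate decays to order $1/\log T$, which cancels the logarithm in the elimination thresholds.

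An arm is eliminated when it fails either of two tests against a lower confidence bound $\lambda_t$ for the best mean. One is the Hoeffding test of successive elimination~\citep{evendar2006}. The other uses the betting statistic
\begin{equation}\label{eq:bet}
\cE_{k,a}(\lambda)=\int_0^1\prod_{i=1}^k\Big(1-v+v\,\frac{M-X_{i,a}}{M-\lambda}\Big)\,dv,\qquad\lambda<M,
\end{equation}
which is nondecreasing in $\lambda$. Such mixtures are standard~\citep{cover1991,agrawal2021,waudby2024}.

Finally, every arm, active or not, keeps a small \emph{replay} probability that grows with its number of pulls. This keeps the ADR estimator well defined until round $T$.

\begin{algorithm}[t]
\caption{DATS+}\label{alg:plus}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, reward bound $M$, replay rate $\eps\in(0,1/8]$.
\STATE Pull each arm once. Set $\cA_1=\cA$, $\lambda_0=-\infty$ and $q_{1,a}=1/K$ for all $a$.
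\FOR{$t=1$ \textbf{to} $T$}
\STATE $\triangleright$ Mix uniform exploration, replay and Thompson sampling.
\STATE $\gamma_t\leftarrow\frac14\min\{1,K/t+1/L\}$
\STATE $\rho_{t,a}\leftarrow\frac{\gamma_t}K\indc{a\in\cA_t}+\frac\eps T\big(n_{t-1,a}+\log(T/K)\big)$ for $a\in\cA$
\STATE $\pi_{t,a}\leftarrow\rho_{t,a}+\big(1-\sum_b\rho_{t,b}\big)q_{t,a}$ for $a\in\cA$
\STATE Draw $a_t\sim\pi_t$ and observe $r_t$. Update $n_{t,a}$, $\bar r_{t,a}$, $W_{t,a}$ and $\hat\mu_{t,a}$ for all $a\in\cA$.
\STATE $\triangleright$ Test the active arms.
\STATE $c_{t,a}\leftarrow M\sqrt{8L/n_{t,a}}$ and $\lambda_t\leftarrow\max\{\lambda_{t-1},\max_{a\in\cA}(\bar r_{t,a}-c_{t,a})\}$
\STATE $\cA_{t+1}\leftarrow\{a\in\cA_t:\bar r_{t,a}+c_{t,a}\ge\lambda_t,\ \cE_{n_{t,a},a}(\lambda_t)<T\}$, or $\cA_t$ if this set is empty
\STATE $\triangleright$ Form the Thompson probabilities.
\STATE $\tilde r_a\leftarrow\hat\mu_{t,a}+\xi_aM\sqrt t/W_{t,a}$ for $a\in\cA_{t+1}$, with fresh iid $\xi_a$ from \eqref{eq:xi}
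\STATE $q_{t+1,a}\leftarrow\bP\big(a=\arg\max_{b\in\cA_{t+1}}\tilde r_b\mid\cH_t\big)$ for $a\in\cA$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $q_{t,a}$ is a one-dimensional integral, and we assume it is evaluated exactly. Since $\sum_a(n_{t-1,a}+\log(T/K))\le T+K\log(eT/K)\le2T$, we have $\sum_a\rho_{t,a}\le\frac14+2\eps\le\frac12$. Hence $\pi_t$ is a probability vector and
\begin{equation}\label{eq:qpi}
q_{t,a}\le2\pi_{t,a}.
\end{equation}

\section{Finite-Time Regret Guarantees}

Our main result is that DATS+ is minimax optimal in both $K$ and $T$. We prove it in this section, and then state the companion results, whose proofs are in the supplemental material.

\begin{theorem}\label{thm:main}
For every $K\ge2$, $T\ge4K$ and $\eps\in(0,1/8]$, and all reward laws on $[-M,M]$, Algorithm~\ref{alg:plus} satisfies
\[
\bE[\regret(T,\pi)]\le C\min\Big\{M\sqrt{KT},\ \frac{M^2K\log T}\Delta\Big\}.
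\]
\end{theorem}

The proof first bounds the regret of the Thompson step up to any time, however few arms have been eliminated. It then adds the costs of uniform exploration and replay.

Define $D_{s,a}=\sqrt{\pi_{s,a}}(\hat\Gamma_{s,a}-\mu_a)$ and $S_{t,a}=\sum_{s\le t}D_{s,a}$, so that $\hat\mu_{t,a}-\mu_a=S_{t,a}/W_{t,a}$. Under any policy with $\pi_{s,a}>0$, the $D_{s,a}$ are martingale differences with
\begin{equation}\label{eq:D}
|D_{s,a}|\le\frac{2M}{\sqrt{\pi_{s,a}}},\qquad
\bE[D_{s,a}^2\mid\cH_{s-1}]=\sigma_a^2+(1-\pi_{s,a})(\bar r_{s-1,a}-\mu_a)^2\le4M^2.
\end{equation}
Indeed, if $a_s=a$ then $\sqrt{\pi_{s,a}}D_{s,a}=r_s-\{(1-\pi_{s,a})\bar r_{s-1,a}+\pi_{s,a}\mu_a\}$, and otherwise $D_{s,a}=\sqrt{\pi_{s,a}}(\bar r_{s-1,a}-\mu_a)$. Moreover, $D_{s,a}$ is the conditionally centered version of $\indc{a_s=a}(r_s-\bar r_{s-1,a})/\sqrt{\pi_{s,a}}$, whose conditional second moment is $\sigma_a^2+(\bar r_{s-1,a}-\mu_a)^2\le4M^2$. We use two standard inequalities.

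\begin{lemma}\label{lem:conc}
\textnormal{(i)} \citep{freedman1975} If a martingale $(S_t)_{t\le n}$ with $S_0=0$ has increments bounded by $b$ and conditional variances summing to at most $v$, then for $x>0$,
\[
\bP\big(\max_{t\le n}|S_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).
\]
\textnormal{(ii)} Let $U_s\in[0,b]$ be adapted, $A_t=\sum_{s\le t}\bE[U_s\mid\cH_{s-1}]$ and $u>0$. Each of the two inequalities $A_t/2-bu\le\sum_{s\le t}U_s\le2A_t+bu$ holds for all $t$ with probability at least $1-e^{-u}$.
\end{lemma}
Part (ii) is Ville's inequality for the supermartingales $\exp\{(\pm\sum_{s\le t}U_s-(e^{\pm1}-1)A_t)/b\}$.

Algorithm~\ref{alg:plus} is equivariant under rescaling of the rewards, so we set $M=1$ in all proofs about it. The regret of the Thompson step, counted while arm $1$ is active, is
\[
\cR_n=\sum_{t=1}^n\indc{1\in\cA_t}\sum_aq_{t,a}\Delta_a.
\]

\begin{lemma}\label{lem:ts}
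For every $n\le T$, $(\bE[\cR_n^2])^{1/2}\le C\sqrt{Kn}$.
\end{lemma}

\noindent\emph{Proof.} Fix an integer $n$ with $2K\le n\le T$ and put $n'=\min\{2n,T\}$. We bound $\cR_{n'}-\cR_n$ pathwise in terms of
\[
Y_a=1+\max\big\{|S_{t,a}|/\sqrt t:\ n/2\le t\le n',\ a\in\cA_t\big\},\qquad\bar Y=\frac1K\sum_aY_a^8,
\]
where an empty maximum is $0$. If $s\le n'$ and $a\in\cA_s$, then $\pi_{s,a}\ge\gamma_s/K\ge1/(8n)$. By \eqref{eq:D}, the martingale $\sum_{s\le t}\indc{a\in\cA_s}D_{s,a}$, $t\le n'$, has increments at most $6\sqrt n$ and total conditional variance at most $8n$. It equals $S_{t,a}$ when $a\in\cA_t$, since the active sets are nested. Lemma~\ref{lem:conc}(i) gives
\[
\bP(Y_a\ge1+\sqrt2\,y)\le2\exp\{-y^2/(16+4y)\}.
\]
So each fixed moment of $Y_a$ is bounded by an absolute constant, and by Minkowski's inequality the same holds for $\bar Y$.

\emph{Step 1: two elementary bounds.} Let $\bP_t$ and $\bE_t$ refer to the draws $\tilde r_a$ formed at the end of round $t$, given $\cH_t$. Since $h(-z)=1/h(z)$, the odds that an arm $a\in\cA_{t+1}$ exceeds a level $\lambda$ are
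\[
O_{t,a}(\lambda):=\frac{\bP_t(\tilde r_a>\lambda)}{\bP_t(\tilde r_a\le\lambda)}=\frac1K\,h\Big(\frac{S_{t,a}+(\mu_a-\lambda)W_{t,a}}{\sqrt t}\Big)^4.
\]
For $y\ge0$ we have $h(z-y)\le(1+|z|)^2/(1+y)$. This is clear if $z\le0$ or $y\le z$, and for $0<z<y$ it follows from $(1+z)(1+y-z)\ge1+y$. Put $B=\sqrt{2n}$. For $n/2\le t<n'$, $a\in\cA_{t+1}$ and $\delta\ge0$, we obtain
\begin{equation}\label{eq:odds}
\max\Big\{\sqrt{K\,O_{t,a}(\mu_a+\delta)},\ \frac1{\sqrt{K\,O_{t,a}(\mu_a-\delta)}}\Big\}\le\frac{Y_a^4}{(1+\delta W_{t,a}/B)^2}.
\end{equation}
Next let $f\ge0$ be nonincreasing. Since $W_{t+1,a}-W_{t,a}=\sqrt{\pi_{t+1,a}}\le1$, the term $\sqrt{\pi_{t+1,a}}f(W_{t,a})$ is at most $\int_{W_{t,a}}^{W_{t+1,a}}f+f(W_{t,a})-f(W_{t+1,a})$. Hence
\begin{equation}\label{eq:sum}
\sum_{t=n}^{n'-1}\sqrt{\pi_{t+1,a}}\,f(W_{t,a})\le f(W_{n,a})+\int_{W_{n,a}}^\infty f(w)\,dw.
\end{equation}

\emph{Step 2: the optimal arm accumulates weight.} Suppose $1\in\cA_n$ and $n/2\le t<n$. Arm $1$ has the largest draw if $\tilde r_1>\mu_1$ and all other draws are at most $\mu_1$. Also $O_{t,a}(\mu_1)\le O_{t,a}(\mu_a)\le Y_a^8/K$ and $O_{t,1}(\mu_1)\ge1/(KY_1^8)$ by \eqref{eq:odds}. Therefore
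\[
q_{t+1,1}\ge O_{t,1}(\mu_1)\prod_{a\in\cA_{t+1}}\frac1{1+O_{t,a}(\mu_1)}\ge\frac{e^{-\bar Y}}{KY_1^8}.
\]
There are at least $n/3$ such $t$, so \eqref{eq:qpi} gives
\begin{equation}\label{eq:W}
W_{n,1}\ge\frac n{3\sqrt{2K}}\,Y_1^{-4}e^{-\bar Y/2}\qquad\text{on }\{1\in\cA_n\}.
\end{equation}

\emph{Step 3: draws that are too high.} Let $\tilde a$ be the arm with the largest draw and let $\Lambda$ be that draw. If $\tilde a=a$ and $\tilde r_a\le\mu_a+\Delta_a/2$, then $\Delta_a\le2(\mu_1-\Lambda)$. Thus
\begin{equation}\label{eq:split}
\sum_aq_{t+1,a}\Delta_a\le\sum_{a\in\cA_{t+1}}\Delta_a\,\bP_t(\tilde a=a,\ \tilde r_a>\mu_a+\Delta_a/2)+2\,\bE_t[(\mu_1-\Lambda)_+].
\end{equation}
The probability on the right is at most $q_{t+1,a}$ and at most $O_{t,a}(\mu_a+\Delta_a/2)$. Taking the geometric mean and using \eqref{eq:qpi} and \eqref{eq:odds}, it is at most
\[
\sqrt{2/K}\;Y_a^4\,\sqrt{\pi_{t+1,a}}\,\big(1+\Delta_aW_{t,a}/(2B)\big)^{-2}.
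\]
By \eqref{eq:sum} and $\Delta_a\le2\le B$, the first term of \eqref{eq:split}, summed over $n\le t<n'$, is at most
\[
\sqrt{2/K}\sum_aY_a^4(\Delta_a+2B)\le6\sqrt{Kn}\,\bar Y.
\]

\emph{Step 4: maxima that are too low.} Suppose $1\in\cA_{t+1}$. As in \citet{agrawal2017}, independence of the draws gives
\[
\bP_t(\Lambda\le\lambda)\,O_{t,1}(\lambda)=\bP_t(\tilde r_1>\lambda,\ \tilde r_a\le\lambda\text{ for all other active }a)\le q_{t+1,1}.
\]
A probability is at most its own square root. So by \eqref{eq:qpi} and \eqref{eq:odds},
\[
\bP_t(\Lambda\le\mu_1-\delta)\le\sqrt{2K}\,Y_1^4\sqrt{\pi_{t+1,1}}\,(1+\delta W_{t,1}/B)^{-2}.
\]
Integrate this over $\delta\ge\sqrt{2K/n}$, and use the bound $1$ for smaller $\delta$:
\[
\bE_t[(\mu_1-\Lambda)_+]\le\sqrt{2K/n}+2\sqrt{Kn}\,Y_1^4\sqrt{\pi_{t+1,1}}\,f(W_{t,1}),\qquad f(w)=\frac1{w(1+w\sqrt K/n)}.
\]
If arm $1$ is active in some round after $n$, then $1\in\cA_n$. In that case $W_{n,1}\ge n/\sqrt{8n}\ge1/2$, so $f(W_{n,1})\le2$. Moreover, by \eqref{eq:W},
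\[
\int_{W_{n,1}}^\infty f(w)\,dw=\log\Big(1+\frac n{\sqrt K\,W_{n,1}}\Big)\le\log\big(6Y_1^4e^{\bar Y/2}\big)\le4Y_1+\bar Y.
\]
By \eqref{eq:sum}, the second term of \eqref{eq:split}, summed over those $n\le t<n'$ with $1\in\cA_{t+1}$, is at most $C\sqrt{Kn}\,Y_1^5\bar Y$.

Steps 3 and 4 give $\cR_{n'}-\cR_n\le C\sqrt{Kn}\,Y_1^5\bar Y$, whose $L^2$ norm is at most $C\sqrt{Kn}$ by Cauchy--Schwarz. For any $N\le T$, the first $\min\{N,2K\}$ rounds contribute at most $2\sqrt{2KN}$ to $\cR_N$. Adding the blocks $n=2K,4K,8K,\dots$ with $n<N$ gives a geometric sum of order $\sqrt{KN}$. \done

\medskip
The next lemma, proved in Supplementary Section~\ref{sec:good}, describes the elimination step. For $\Delta_a>0$ let $T_a=1200KL^2/\Delta_a^2$, and let $T_*=\lfloor\max_aT_a\rfloor$.

\begin{lemma}\label{lem:good}
There is an event $G$ with $\bP(G)\ge1-2/T$ on which the following hold.
\begin{enumerate}
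\item[(i)] For all $a$ and $t\le T$, $|\bar r_{t,a}-\mu_a|\le c_{t,a}$ and $n_{t,a}\ge\frac12\sum_{s\le t}\pi_{s,a}-4L$.
\item[(ii)] Arm $1$ passes both tests in every round.
\item[(iii)] Each suboptimal arm $a$ is active in at most $T_a$ rounds.
\end{enumerate}
\end{lemma}

We can now finish the proof of Theorem~\ref{thm:main}. Remove the replay term from the propensity scores by setting
\[
\pi^\circ_{t,a}=\pi_{t,a}-\frac\eps T\big(n_{t-1,a}+\log(T/K)\big),\qquad R^\circ_n=\sum_{t\le n}\sum_a\pi^\circ_{t,a}\Delta_a.
\]
Then $0\le\pi^\circ_{t,a}\le(q_{t,a}+\gamma_t/K)\indc{a\in\cA_t}$ and $R_n^\circ\le2n$. Since $\sum_a\Delta_a(n_{t-1,a}-1)\le\regret(T,\pi)$ for every $t$,
\begin{equation}\label{eq:replay}
(1-\eps)\,\bE[\regret(T,\pi)]\le\bE[R_T^\circ]+2\eps K\log(eT/K).
\end{equation}
On $G$, Lemma~\ref{lem:good} and $\gamma_t\le\frac14\min\{1,K/t\}+\frac1{4L}$ give
\[
R_T^\circ\le\cR_{\min\{T,T_*\}}+\frac K2\log(eT/K)+\frac1{4KL}\sum_{a:\Delta_a>0}\Delta_a\min\{T,T_a\}.
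\]
Each of these three terms has expectation at most $C\min\{\sqrt{KT},KL/\Delta\}$. For the first, this is Lemma~\ref{lem:ts}. For the second, use $\log(ex)\le2\sqrt x$ and $\Delta\le2$. For the third, bound $\min\{T,T_a\}$ by $\sqrt{TT_a}$ and by $T_a$. The complement of $G$ adds at most $2T\cdot2/T=4$ to $\bE[R_T^\circ]$. Substituting into \eqref{eq:replay} proves Theorem~\ref{thm:main}. \done

\medskip
On a fixed instance we can also identify the leading constant. Let $\Kinf(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[-M,M]$ with mean above $\mu$.

\begin{theorem}\label{thm:asymp}
Fix an instance with $\mu_1<M$, and run Algorithm~\ref{alg:plus} with $\eps=\eps_T\to0$. Then
\[
\limsup_{T\to\infty}\frac{\bE[\regret(T,\pi)]}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\Kinf(\nu_a,\mu_1)}.
\]
\end{theorem}

The right side is the lower bound of \citet{burnetas1996} for policies whose regret is subpolynomial on every instance. We turn to inference, for which we use the standard error
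\[
\se_a=\frac{\sqrt{V_a}}{W_{T,a}},\qquad V_a=\sum_{s=1}^T\indc{a_s=a}\frac{(r_s-\bar r_{s-1,a})^2}{\pi_{s,a}}.
\]

\begin{theorem}\label{thm:clt}
Let $a$ be any arm with $\sigma_a>0$, and put $\eta=M^4/\{\sigma_a^4\,\eps\log(eT/K)\}$. Under Algorithm~\ref{alg:plus},
\[
\sup_x\Big|\bP\Big(\frac{\hat\mu_{T,a}-\mu_a}{\se_a}\le x\Big)-\Phi(x)\Big|\le C\eta^{1/5},
\]
where the ratio is set to $0$ if $\se_a=0$. With probability at least $1-C\eta$,
\[
\se_a\le\frac{3\sigma_a}{\sqrt{\eps\,n_{\lfloor T/2\rfloor,a}}}.
\]
If $a$ is optimal and $\delta>0$, then $\se_a\le C_\delta M\sqrt{K/T}$ with probability at least $1-\delta-2/T$, where $C_\delta$ depends only on $\delta$.
\end{theorem}

The first two claims use only the replay term and the variance stabilization of \citet{luedtke2016} and \citet{hadad2021}. The last uses the Thompson step. The width bounds distinguish this result from holding out $o(\log T)$ pulls per arm, which gives valid intervals of width larger than $(\log T)^{-1/2}$ in order, even for the best arm. One choice of $\eps$ serves all three theorems.

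\begin{corollary}
With $\eps=1/(8+\log\log T)$, DATS+ has regret $O(M\sqrt{KT})$ and attains the constant in Theorem~\ref{thm:asymp}. For fixed $K$ and $M$, the coverage of $\hat\mu_{T,a}\pm\Phi^{-1}(1-\alpha/2)\,\se_a$ tends to $1-\alpha$, uniformly over all instances with $\sigma_a$ bounded away from zero.
\end{corollary}

Our last theorem concerns the original algorithm of Section~\ref{sec:baseline}.

\begin{theorem}\label{thm:dats}
Consider DATS with parameters $\gamma\in(0,1)$ and $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\kappa\ge48MK/\gamma$, then $\bE[\regret(T,\pi)]\le C(M+1)\kappa\sqrt{KT\log T/\gamma}$. For $\kappa=48MK/\gamma$ and fixed $M$ and $\gamma$, this is $O(K^{3/2}\sqrt{T\log T})$.
\item[(b)] Let $M=1$ and $T\ge K^3$. For every $\kappa$ there is an instance, with the same noise law for all arms, on which $\bE[\regret(T,\pi)]\ge c\gamma^2K^{3/2}\sqrt{T/\log T}$.
\end{enumerate}
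\end{theorem}

The proof also shows that some inflation is necessary: with $\kappa=1$ and $K\ge\sqrt{18\log T}$, the expected regret of DATS can be at least $T/16$.

\section{Conclusion}

The worst-case regret of DATS at its best inflation is $K^{3/2}\sqrt T$ up to logarithms, but the ADR estimator is not responsible for the excess over $\sqrt{KT}$. With a different perturbation and elimination rule, the same estimator gives minimax and instance-optimal regret together with valid intervals.

The results have some limits. The two bounds in Theorem~\ref{thm:dats} differ by a factor $\log T$ and in their dependence on $\gamma$. DATS+ needs $M$ and $T$, its constants are not optimized, and we have not evaluated it empirically. Theorem~\ref{thm:clt} covers individual means, and differences of means would need a union bound or further analysis.

\section{Societal Impact}

Adaptive experiments in medicine and online services should expose few participants to inferior treatments and should still report reliable intervals. Our results show that the second aim need not raise the leading-order cost of the first. The normal approximation improves only slowly for rarely pulled arms, so its accuracy should be checked at the planned sample size. Replay also keeps assigning eliminated arms occasionally, so an arm found to be unsafe should be withdrawn outright.

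\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal, 2017]{agrawal2017}
Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 64(5).

\bibitem[Agrawal et~al., 2021]{agrawal2021}
Agrawal, S., Juneja, S., and Koolen, W.~M. (2021). Regret minimization in heavy-tailed bandits. In \emph{COLT}.

\bibitem[Audibert and Bubeck, 2009]{audibert2009}
Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In \emph{COLT}.

\bibitem[Auer et~al., 2002a]{auer2002finite}
Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002a). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47.

\bibitem[Auer et~al., 2002b]{auer2002nonstochastic}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002b). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1).

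\bibitem[Burnetas and Katehakis, 1996]{burnetas1996}
Burnetas, A.~N. and Katehakis, M.~N. (1996). Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17(2).

\bibitem[Cover, 1991]{cover1991}
Cover, T.~M. (1991). Universal portfolios. \emph{Mathematical Finance}, 1(1).

\bibitem[Dimakopoulou et~al., 2021]{dimakopoulou2021}
Dimakopoulou, M., Ren, Z., and Zhou, Z. (2021). Online multi-armed bandits with adaptive inference. In \emph{NeurIPS}. arXiv:2102.13202.

\bibitem[Even-Dar et~al., 2006]{evendar2006}
Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7.

\bibitem[Freedman, 1975]{freedman1975}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3(1).

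\bibitem[Garivier et~al., 2022]{garivier2022}
Garivier, A., Hadiji, H., M\'enard, P., and Stoltz, G. (2022). KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research}, 23.

\bibitem[Hadad et~al., 2021]{hadad2021}
Hadad, V., Hirshberg, D.~A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118(15).

\bibitem[Haeusler, 1988]{haeusler1988}
Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Annals of Probability}, 16(1).

\bibitem[Halder et~al., 2025]{halder2025}
Halder, B., Pan, S., and Khamaru, K. (2025). Stable Thompson sampling: valid inference via variance inflation. arXiv preprint.

\bibitem[Halder et~al., 2026]{halder2026}
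Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S., and Khamaru, K. (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.

\bibitem[Heyde and Brown, 1970]{heyde1970}
Heyde, C.~C. and Brown, B.~M. (1970). On the departure from normality of a certain class of martingales. \emph{Annals of Mathematical Statistics}, 41(6).

\bibitem[Honda et~al., 2023]{honda2023}
Honda, J., Ito, S., and Tsuchiya, T. (2023). Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. In \emph{ALT}.

\bibitem[Honda and Takemura, 2010]{honda2010}
Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}.

\bibitem[Jin et~al., 2021]{jin2021}
Jin, T., Xu, P., Shi, J., Xiao, X., and Gu, Q. (2021). MOTS: minimax optimal Thompson sampling. In \emph{ICML}.

\bibitem[Jin et~al., 2022]{jin2022}
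Jin, T., Xu, P., Xiao, X., and Anandkumar, A. (2022). Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. In \emph{NeurIPS}.

\bibitem[Jin et~al., 2023]{jin2023}
Jin, T., Yang, X., Xiao, X., and Xu, P. (2023). Thompson sampling with less exploration is fast and optimal. In \emph{ICML}.

\bibitem[Khamaru and Zhang, 2024]{khamaru2024}
Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.

\bibitem[Lai and Robbins, 1985]{lai1985}
Lai, T.~L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1).

\bibitem[Luedtke and van~der Laan, 2016]{luedtke2016}
Luedtke, A.~R. and van~der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44(2).

\bibitem[Praharaj and Khamaru, 2025]{praharaj2025}
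Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

\bibitem[Riou and Honda, 2020]{riou2020}
Riou, C. and Honda, J. (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. In \emph{ALT}.

\bibitem[Simchi-Levi and Wang, 2023]{simchi2023}
Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. In \emph{AISTATS}.

\bibitem[Thompson, 1933]{thompson1933}
Thompson, W.~R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25.

\bibitem[Waudby-Smith and Ramdas, 2024]{waudby2024}
Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86(1).

\bibitem[Yan and Zhong, 2026]{yan2026}
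Yan, S. and Zhong, H. (2026). Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.

\bibitem[Zhang et~al., 2020]{zhang2020}
Zhang, K.~W., Janson, L., and Murphy, S.~A. (2020). Inference for batched bandits. In \emph{NeurIPS}.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Supplemental Material}
\end{center}

\section{Supplementary Proofs}

Sections~\ref{sec:good}--\ref{sec:clt} concern Algorithm~\ref{alg:plus}, and we take $M=1$ there.

\subsection{Proof of Lemma~\ref{lem:good}}\label{sec:good}

Let $G$ be the event that (i) holds and that $\cE_{k,1}(\lambda)<T$ for all $k$ and all $\lambda\le\mu_1$ with $\lambda<1$.

By Hoeffding's inequality and a union bound over arms and sample sizes, the first part of (i) fails with probability at most $2K(T+1)T^{-4}$. By Lemma~\ref{lem:conc}(ii), the second part fails with probability at most $KT^{-4}$. If $\mu_1<1$, then $(\cE_{k,1}(\mu_1))_k$ is a nonnegative martingale with mean one. By Ville's inequality and monotonicity in $\lambda$, the last condition fails with probability at most $1/T$. If $\mu_1=1$, then $X_{i,1}=1$ almost surely and $\cE_{k,1}\le1$. Since $T\ge4K\ge8$, the total failure probability is at most $2/T$.

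On $G$ we have $\lambda_t\le\mu_1\le\bar r_{t,1}+c_{t,1}$, and $\lambda_t<1$ always holds. This gives (ii). In particular, the rule for an empty active set is never invoked on $G$.

For (iii), suppose $a\in\cA_{t+1}$ with $t\ge1$. Then
\[
\mu_a+2c_{t,a}\ge\bar r_{t,a}+c_{t,a}\ge\lambda_t\ge\mu_1-2c_{t,1},
\]
so $\min\{n_{t,a},n_{t,1}\}\le128L/\Delta_a^2$. Both arms had propensity at least $1/(4KL)$ in rounds $1,\dots,t$, so both counts are at least $t/(8KL)-4L$ by (i). As $\Delta_a\le2$, this gives $t\le1152KL^2/\Delta_a^2$, and hence $t+1\le T_a$. \done

\subsection{Proof of Theorem~\ref{thm:asymp}}

In this proof, implied constants may depend on the instance and on the number $\delta\in(0,1)$ fixed below, but not on $T$. We may assume that some arm is suboptimal. For such an arm define
\[
\phi_a(v,\lambda)=\bE\log\Big(1-v+v\,\frac{1-X_{1,a}}{1-\lambda}\Big).
\]
We use the dual formula of \citet{honda2010}, also proved in \citet{garivier2022}: for $\mu_a<\mu_1<1$,
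\[
\Kinf(\nu_a,\mu_1)=\max_{0\le v\le1}\phi_a(v,\mu_1)\in(0,\infty).
\]
Fix $\delta\in(0,1)$ and put $d_a=(1-\delta)\Kinf(\nu_a,\mu_1)$. The function $\phi_a$ is concave in $v$ and vanishes at $v=0$, so $\phi_a(v,\mu_1)>d_a$ for some $v\in(0,1)$. It is jointly continuous for $v<1$ and $\lambda<1$. Hence there are a single $\lambda<\mu_1$ and compact intervals $J_a\subset(0,1)$ of positive length with $\phi_a(v,\lambda)>d_a$ on $J_a$, for every suboptimal $a$.

Restricting the integral in \eqref{eq:bet} to $J_a$ and applying Jensen's inequality,
\[
\log\cE_{k,a}(\lambda)\ge\log|J_a|+\sum_{i=1}^k\psi_a(X_{i,a}),\qquad
\psi_a(x)=\frac1{|J_a|}\int_{J_a}\log\Big(1-v+v\,\frac{1-x}{1-\lambda}\Big)dv.
\]
The summands are iid and bounded, with mean above $d_a$. For $k\ge(L-\log|J_a|)/d_a$, the event $\cE_{k,a}(\lambda)<T$ forces their average below $d_a$. By Hoeffding's inequality this has probability exponentially small in $k$. Therefore
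\begin{equation}\label{eq:count}
\sum_{k\ge1}\bP(\cE_{k,a}(\lambda)<T)\le L/d_a+O(1).
\end{equation}

We next show that $\lambda_t$ passes $\lambda$ before much regret is incurred. Let $t_1=\lceil L^{3/2}\rceil$ and $F=\{\cR_{t_1}\le\Delta t_1/2\}$. By Lemma~\ref{lem:ts} and Markov's inequality, $\bP(F^c)=O(1/t_1)$. On $G\cap F$, the Thompson probabilities of the optimal arms sum to at least $t_1/2$ over the first $t_1$ rounds. By \eqref{eq:qpi} and Lemma~\ref{lem:good}(i), some optimal arm $b$ then has $n_{t_1,b}\ge t_1/(8K)-4L$. So on $G\cap F$, for all large $T$,
\[
\lambda_{t_1}\ge\mu_1-2c_{t_1,b}\ge\mu_1-O(L^{-1/4})\ge\lambda.
\]

The sequence $\lambda_t$ is nondecreasing. On $G\cap F$, an arm that is active in a round $t>t_1$ therefore satisfies $\cE_{n_{t-1,a},a}(\lambda)<T$. Since $\pi^\circ_{t,a}\le\pi_{t,a}\indc{a\in\cA_t}$,
\[
\bE\Big[\mathbf 1_{G\cap F}\sum_{t>t_1}\pi^\circ_{t,a}\Big]
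\le\bE\sum_{t=1}^T\indc{a_t=a,\ \cE_{n_{t-1,a},a}(\lambda)<T}\le L/d_a+O(1).
\]
The last step uses \eqref{eq:count} and the fact that different pulls of $a$ have different values of $n_{t-1,a}$.

The remaining contributions to $\bE[R_T^\circ]$ are $o(L)$. On $G$, the first $t_1$ rounds contribute at most $\bE[\cR_{t_1}]+2\sum_{t\le t_1}\gamma_t=O(L^{3/4})$. The event $G\setminus F$ contributes at most $2T_*\bP(F^c)=O(L^{1/2})$. The event $G^c$ contributes at most $4$. Thus $\bE[R_T^\circ]\le L\sum_{a:\Delta_a>0}\Delta_a/d_a+o(L)$. Apply \eqref{eq:replay} with $\eps_T\to0$, and then let $\delta\to0$. \done

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:clt}

We drop the index $a$. Put $m=\eps\log(eT/K)\le T$, so that $\eta=1/(\sigma^4m)$. The replay term gives $\pi_s\ge m/T$ in every round.

We first control $e_s=\bar r_s-\mu$. Let $k=sm/T$. The number of pulls in the first $s$ rounds stochastically dominates a binomial variable with mean $k$, so $\bP(n_s<k/2)\le e^{-k/8}$. By Hoeffding's lemma, $\exp\{\pm y\sum_{i\le j}(X_i-\mu)-jy^2/2\}$ are supermartingales. By Ville's inequality, the probability that the average of the first $j$ rewards deviates from $\mu$ by more than $y$ for some $j\ge k/2$ is at most $2e^{-ky^2/4}$. As $|e_s|\le2$, it follows that $\bP(|e_s|>y)\le3e^{-ky^2/32}$ for all $y>0$. Hence $\bE[e_s^4]\le C\min\{1,(T/(sm))^2\}$, and
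\begin{equation}\label{eq:e}
\bE\Big[\Big(\frac1T\sum_{s=0}^{T-1}e_s^2\Big)^2\Big]\le\frac1T\sum_{s=0}^{T-1}\bE[e_s^4]\le\frac Cm.
\end{equation}

The inequality of \citet{heyde1970}, in the form given by \citet{haeusler1988}, states that martingale differences $Z_1,\dots,Z_T$ satisfy
\[
\sup_x\Big|\bP\Big(\sum_sZ_s\le x\Big)-\Phi(x)\Big|
\le C\Big(\sum_s\bE[Z_s^4]+\bE\Big[\Big(\sum_s\bE[Z_s^2\mid\cH_{s-1}]-1\Big)^2\Big]\Big)^{1/5}.
\]
Take $Z_s=D_s/(\sigma\sqrt T)$. By \eqref{eq:D}, $\bE[D_s^4]\le16T/m$, so the first term in the parentheses is at most $16\eta$. By \eqref{eq:D} and \eqref{eq:e}, the second is at most $C\eta$. So the distribution function of $S_T/(\sigma\sqrt T)$ is uniformly within $C\eta^{1/5}$ of $\Phi$.

The $s$-th summand of $V$ lies in $[0,4T/m]$ and has conditional mean $\sigma^2+e_{s-1}^2\le4$. Its second moment is thus at most $16T/m$. Orthogonality of martingale differences and \eqref{eq:e} give
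\begin{equation}\label{eq:V}
\bE[(Q-1)^2]\le C\eta,\qquad Q:=V/(T\sigma^2).
\end{equation}
For the first claim we may assume $\eta\le1/8$. The studentized statistic equals $Q^{-1/2}S_T/(\sigma\sqrt T)$, and $|Q-1|\le\eta^{1/3}$ except with probability $C\eta^{1/3}$. Since $\sup_x|\Phi(bx)-\Phi(x)|\le C|b-1|$ for $b\in[1/2,2]$, the first claim follows.

For $t>\lfloor T/2\rfloor$ we have $\pi_t\ge\eps n_{\lfloor T/2\rfloor}/T$, so $W_T\ge\frac12\sqrt{\eps Tn_{\lfloor T/2\rfloor}}$. By \eqref{eq:V}, $V\le2T\sigma^2$ with probability at least $1-C\eta$. This gives the second claim.

If the arm is optimal, label it as arm $1$ and use \eqref{eq:W} with $n=T$. On $G$,
\[
\se_1\le3\sqrt2\,Y_1^4e^{\bar Y/2}\sqrt{V/T}\,\sqrt{K/T}.
\]
The means of $Y_1$, $\bar Y$ and $V/T$ are bounded by absolute constants. Markov's inequality applied to each gives the last claim. \done

\subsection{Proof of Theorem~\ref{thm:dats}}

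All quantities now refer to DATS. For $T\ge8$, the usual Gaussian tail bounds give $\frac12\sqrt L\le\Phi^{-1}(1-1/T)\le\sqrt{2L}$.

\paragraph{A good event.}
Suppose the rewards are bounded in absolute value by $R$ and that
\begin{equation}\label{eq:theta}
\theta\ge24RK\sqrt L/\gamma.
\end{equation}
Put $\beta=4R^2K/\gamma$ and $t_0=4K^2L/\gamma^2$, and note that $4\beta L\le4R^2t_0$. An active arm has $\pi_{s,a}\ge\gamma/K$, so $D_{s,a}^2\le\beta$ by \eqref{eq:D}. Apply the Azuma--Hoeffding inequality to $\indc{a\in\cA_s}D_{s,a}$, and Lemma~\ref{lem:conc}(ii) with $u=4L$ to its square. We obtain an event $G'$ of probability at least $1-4/T^2$ on which, for all $t\le T$ and $a\in\cA_t$,
\begin{equation}\label{eq:G}
|S_{t,a}|\le\sqrt{8\beta tL},\qquad
\tfrac12t\sigma_a^2-4R^2t_0\le\sum_{s\le t}D_{s,a}^2\le8R^2t+4R^2t_0.
\end{equation}
For an active arm, $W_{t,a}\ge t\sqrt{\gamma/K}$ and $\hat\sigma_{t,a}^2W_{t,a}^2\ge\sum_{s\le t}\pi_{s,a}\ge\gamma t/K$. So on $G'$,
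\begin{equation}\label{eq:err}
(\hat\mu_{t,a}-\mu_a)^2\le\frac{8R^2t_0}t,\qquad
|\hat\mu_{t,a}-\mu_a|\le\frac{\sqrt{32L}\,RK}\gamma\,\hat\sigma_{t,a}\le\frac\theta4\,\hat\sigma_{t,a}.
\end{equation}
The left side of \eqref{eq:datselim} therefore differs from $\mu_b-\mu_a$ by at most half of the right side. Consequently, on $G'$, arm $1$ is never removed, and for $a\in\cA_t$,
\begin{align}
a\in\cA_{t+1}&\ \Longrightarrow\ \Delta_a\le\tfrac32\theta\sqrt{\hat\sigma_{t,a}^2+\hat\sigma_{t,1}^2},\label{eq:keep}\\
a\notin\cA_{t+1}&\ \Longrightarrow\ \Delta_a>\tfrac12\theta\,\hat\sigma_{t,a}.\label{eq:drop}
\end{align}

\paragraph{Part (a).}
Condition \eqref{eq:theta} holds with $R=M$. On $G'$, for $t\ge t_0$ and $a\in\cA_t$, \eqref{eq:G} and \eqref{eq:err} give
\[
\hat\sigma_{t,a}^2W_{t,a}^2\le2\sum_{s\le t}D_{s,a}^2+\{2(\hat\mu_{t,a}-\mu_a)^2+1\}\,t\le(40M^2+1)\,t.
\]
Thus $\hat\sigma_{t,a}^2\le(40M^2+1)K/(\gamma t)$. By \eqref{eq:keep}, the arm pulled in round $t+1$ has gap at most $C(M+1)\theta\sqrt{K/(\gamma t)}$. These gaps sum to at most $C(M+1)\kappa\sqrt{KTL/\gamma}$. The earlier rounds cost at most $2M\min\{T,2t_0\}\le2M\sqrt{2t_0T}\le\kappa\sqrt{TL}$. The complement of $G'$ adds at most $8M/T\le\kappa$ to the expectation. This proves (a).

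\paragraph{Part (b) when $\theta\le K/3$.}
Let arm $1$ be uniform on $\{0,1\}$ and every other arm uniform on $\{-1,0\}$, so all positive gaps equal $1$. With probability $(1-1/K)/8\ge1/16$, the initial reward of arm $1$ is $0$, round $1$ selects an arm $b\ne1$ whose initial reward is $-1$, and $r_1=0$. Then
\[
\hat\mu_{1,b}=K-1,\qquad\hat\mu_{1,1}=0,\qquad\hat\sigma_{1,b}=\hat\sigma_{1,1}=1.
\]
Since $K-1\ge K/2>\sqrt2\,\theta$, arm $1$ is removed and the regret is $T$. The expected regret is at least $T/16$, which is at least $K^{3/2}\sqrt T/16$ for $T\ge K^3$. This case includes $\kappa=1$ with $K\ge\sqrt{18L}$.

\paragraph{Part (b) when $\theta>K/3$.}
Set
\[
\sigma=\frac\gamma{144\sqrt L},\qquad\Delta=\frac{\sigma K^{3/2}}{36\sqrt T}\le\frac\sigma{36}.
\]
Let arm $1$ be uniform on $\{\Delta-\sigma,\Delta+\sigma\}$ and every other arm uniform on $\{-\sigma,\sigma\}$. Then \eqref{eq:theta} holds with $R=2\sigma$.

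Work on $G'$, and suppose that an arm $a\ne1$ is removed after round $t$. By \eqref{eq:drop}, $\hat\sigma_{t,a}<6\Delta/K$. Cauchy--Schwarz gives $W_{t,a}^2\le t\sum_{s\le t}\pi_{s,a}$, so $\hat\sigma_{t,a}^2\ge1/t$. Hence
\[
t>\frac{K^2}{36\Delta^2}\ge\frac{36K^2}{\sigma^2}\ge64t_0.
\]
Now \eqref{eq:G} gives $\sum_{s\le t}D_{s,a}^2\ge\sigma^2t/4$, and \eqref{eq:err} gives $\hat\mu_{t,a}^2\le1$. Since $\mu_a=0$,
\[
D_{s,a}^2=\pi_{s,a}\hat\Gamma_{s,a}^2\le2\pi_{s,a}\big[(\hat\Gamma_{s,a}-\hat\mu_{t,a})^2+1\big].
\]
Summing over $s$ yields $\hat\sigma_{t,a}^2W_{t,a}^2\ge\sigma^2t/8$. Therefore
\[
\sum_{s\le t}\pi_{s,a}\ge\frac{W_{t,a}^2}t\ge\frac{\sigma^2}{8\hat\sigma_{t,a}^2}>\frac{\sigma^2K^2}{288\Delta^2}>\frac{4T}K.
\]
The propensity scores of all arms over all rounds sum to $T$, so fewer than $K/4$ arms are ever removed. At least $K-1-K/4\ge K/4$ suboptimal arms stay active throughout, each with propensity at least $\gamma/K$. We conclude that
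\[
\bE[\regret(T,\pi)]=\Delta\,\bE\Big[\sum_{t=1}^T\sum_{a\ne1}\pi_{t,a}\Big]\ge\bP(G')\,\frac{\gamma\Delta T}4\ge c\gamma^2K^{3/2}\sqrt{T/L}.
\]
This proves (b). \done

\end{document}
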